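# Beyond Score Estimation: On the Number of Tokens Needed to Sample a Token-Averaged Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion with token-level conditioning has been proposed as a way around the limits of fixed-dimensional embeddings, with random token subsampling as its route to long queries. We determine, up to one logarithmic factor, how much of a query such a model must read in the worst case. We consider stochastic diffusions whose drift is an average of fields attached to token windows. Suppose that, along every path, any two of these fields are within $R\ge1$ in $L^2$ and their variance in every direction is at most $\sigma^2$. Then $O((R+\sigma^2)\log(R/\delta))$ random windows suffice to sample the whole trajectory within total variation $\delta$, with no further dependence on query length, dimension or number of denoising steps. For $R\ge2\sigma\ge20$, every sampler needs $\Omega(R+\sigma^2)$ windows on some instance. For fields that are additive over tokens and have a uniformly bounded token-level Lipschitz constant, $\tilde O(\sqrt L)$ of the $L$ tokens suffice. This exponent is optimal, and estimating the score can require $\Omega(L)$ tokens. The bounds count tokens read, not network evaluations.

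## 1. Introduction

Dense retrieval compresses a query into one vector, and the sign-rank of the relevance matrix limits what that vector can express (Weller et al., 2025). The paper *Beyond Embeddings* (Anonymous, 2026) argues for a diffusion model that consults the query's tokens throughout denoising. This raises a question of cost. When the query is a long document or a user history, how much of it must the model consult?

Theorem A.4 of that paper proposes showing the score network a fresh random subset of tokens at each step. It assumes a *Subset Approximation Property*, under which a small subset already gives the score accurately. It then argues informally that the remaining fluctuations act as extra diffusion noise. Two difficulties remain. Extra noise changes the output distribution, and the assumption fails when each token carries information of its own.

We show that a sampler does not need an accurate score. Subsampling noise can replace part of the diffusion noise, with exponentially small error in the law of the entire trajectory. The cost is governed by the diameter $R$ of the window fields and their largest directional variance $\sigma^2$, both taken uniformly over paths. We prove three groups of results.

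- **A Near-Optimal Subsampling Theorem:** A stochastic diffusion with a window-averaged drift can be sampled to accuracy $\delta$ from $O((R+\sigma^2)\log(R/\delta))$ windows, drawn once (Theorem A.1). The usual argument through drift accuracy uses order $R^2$ windows. Our fields must be Lipschitz in the state, but that Lipschitz constant does not enter the bound.

- **Matching Lower Bounds:** For $R\ge2\sigma\ge20$, both terms are necessary in the worst case (Theorem A.2). Plain averaging can need $\Omega(R\sigma)$ windows at constant accuracy, and $\Omega(1/\delta)$ windows at accuracy $\delta$ (Theorem A.3).

- **A Square-Root Law for Context Length:** For token-additive fields with uniform token-level sensitivity $K$, where $10\le K\le\sqrt L$, the worst-case number of tokens needed at constant accuracy is $\tilde\Theta(K\sqrt L)$. Without additivity, no sublinear bound holds (Theorem A.4).

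## 2. Related Work

**Diffusion-based retrieval** Anonymous (2026) introduces the subsampling scheme and the token-level sensitivity diagnostic from which our question comes. Its sample-complexity statements concern training, while ours concern the tokens read at inference. An average of scores need not generate the intended composition of distributions (Du et al., 2023). We therefore treat the quality of the averaged field as a separate bias term.

**Sampling with stochastic gradients** Minibatch drifts are familiar from stochastic gradient Langevin dynamics (Welling & Teh, 2011). Ahn et al. (2012) and Das et al. (2023) adjust the injected noise using an estimated minibatch covariance. Das et al. (2023) and Paulin & Whalley (2026) exploit Gaussian smoothing to obtain improved polynomial error bounds.

The closest work is Chen et al. (2026). They sample an $\alpha$-strongly log-concave law with condition number $\kappa$ using $\tilde O(\kappa\sqrt d+D^2/\alpha)$ stochastic gradients, with polylogarithmic dependence on accuracy. Here $D$ controls the *norm* of the gradient noise, so $D^2/\alpha$ corresponds to our $R^2$. We replace this term by $R+\sigma^2$ in the number of data points used, and we need no convexity. The two cost measures differ, because we reuse each data point along the trajectory. They coincide for a single Gaussian step.

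Like that work, we use products over a Poisson number of samples. This device comes from exact simulation and minibatch MCMC (Beskos et al., 2006; Zhang & De Sa, 2019). The task itself is a path-valued analogue of a Bernoulli factory (Keane & O'Brien, 1994). We also complete a martingale to a Gaussian vector, as in stochastic proofs of Gaussian inequalities (e.g., Eldan & Lehec, 2014). To our knowledge, the combination and the resulting bound are new.

**Adaptive data analysis** A trajectory that reuses a sample can overfit it (Dwork et al., 2015a). Gribelyuk et al. (2026) use reweighting to answer $k$ adaptive statistical queries to accuracy $\alpha$ from $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples. That guarantee bounds the error of each answer. Ours controls the joint law of all outputs in total variation.

## 3. Framework for Analyzing Token Subsampling

### 3.1. The Pooled Diffusion

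A query defines a distribution $P$ on a finite set $\mathcal Y$ of *windows*. The main example is a uniformly random $k$-subset of its tokens, together with their positions. Each window $y$ has a field $b_t(x;y)\in\mathbb R^d$, which may depend on the path $x$ up to time $t$. It can be computed by an arbitrary network applied to the window.

Throughout, fields are measurable in $t$, bounded at the zero path, and Lipschitz in $x$ for the supremum norm, uniformly in $t$. These conditions only make the equations below well posed.

The *pooled diffusion* starts from a query-independent law and solves

$$dX_t=\mu_t(X)\,dt+dB_t,\qquad \mu_t(x)=\mathbb E_{y\sim P}\,b_t(x;y),\qquad 0\le t\le1, \tag{1}$$

where $B$ is a Brownian motion. Write $Q_P$ for its law on paths. This is the process that fresh subsampling aims to imitate.

Other deterministic isotropic noise schedules reduce to (1) by rescaling time and space. A sampler with finitely many Gaussian denoising steps is the case in which the fields are frozen during each step.

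### 3.2. Two Geometric Parameters

Let $H=L^2([0,1];\mathbb R^d)$. For a fixed path $x$, each window gives a vector $b(x;y)\in H$.

**(i) Diameter.** For all paths $x$ and all $y,y'$ in the support of $P$,

$$\|b(x;y)-b(x;y')\|_H\le R. \tag{2}$$

**(ii) Directional variance.** For all paths $x$ and unit vectors $h\in H$,

$$\operatorname{Var}_{y\sim P}\langle b(x;y),h\rangle_H\le\sigma^2. \tag{3}$$

We may always take $\sigma\le R$. By Minkowski's inequality, (3) holds if $\int_0^1\|\operatorname{Cov}_P b_t(x;\cdot)\|_{\rm op}\,dt\le\sigma^2$ for every $x$. When the windows vary evenly in $r$ orthogonal directions, $\sigma^2$ can be as small as order $R^2/r$.

### 3.3. Summarizing the Framework

A sampler can evaluate the fields but does not know $P$. It draws independent windows from $P$ and outputs a path. Its cost is the number of draws. Its error is the total variation distance between $Q_P$ and its output law, averaged over the draws.

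The pooled field may itself differ from an ideal full-query drift $s^*$ of the same regularity. Put $\varepsilon^2=\mathbb E\|s^*-\mu\|_H^2$, with the expectation along the ideal process. By Girsanov's theorem and Pinsker's inequality, this adds at most $\varepsilon/2$ to the error. The Subset Approximation Property asks for the sum of squared bias and variance to be small. Here only the bias must be small.

## 4. Sampling via Reweighted Token Subsets

### 4.1. The Sampler

Fix $R\ge1$, $\sigma\le R$ and $0<\delta\le1/2$. Set

$$\Lambda=12\log(15R/\delta),\qquad n=\lceil256(R+\sigma^2)\Lambda\rceil,\qquad v=\frac{n^2}{2\Lambda}. \tag{4}$$

Let $\gamma_C$ be the centered Gaussian density with covariance $C$, and let

$$\psi(z)=1+\max\{-1,\min\{1,z/n\}\}\in[0,2].$$

Since $\psi-1$ is odd, $\psi\gamma_v$ is a probability density on $\mathbb R$.

1. **Center.** Draw $n$ pilot windows and let $\bar b$ be their average field. Put $g_t(y)=b_t(X;y)-\bar b_t(X)$.
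2. **Mark.** Draw $N\sim\mathrm{Poisson}(n)$ further windows $S=(y_1,\dots,y_N)$. Give them independent marks $z_i\sim\psi\gamma_v$. Let $G_t$ be the $N\times d$ matrix with rows $g_t(y_i)$.
3. **Denoise.** Starting from $W_0=0$, run

$$dX_t=\bar b_t\,dt+dW_t,\qquad dW_t=\mathbf 1_{\{t<\tau_S\}}\,G_t^\top w_t\,dt+dB_t, \tag{5}$$

where

$$w_t=(vI-A_t)^{-1}(z-u_t),\qquad u_t=\int_0^tG_r\,dW_r,\qquad A_t=\int_0^tG_rG_r^\top\,dr.$$

The cutoff $\tau_S$ is the first time that $\|A_t\|_{\rm op}\ge v/2$, or $\infty$ if there is none. To cap the cost at $3n$, return an arbitrary path when $N>2n$.

### 4.2. Fixed Weights vs. Evolving Weights

Consider a step of length $h$ before the cutoff, during which the fields are frozen. Equation (5) then amounts to one Gaussian draw:

$$\Delta W\sim\mathcal N\big(hG^\top w,\;hI-h^2G^\top(vI-A)^{-1}G\big).$$

Noise is removed from the directions in which the random weights supply it.

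If the marks were exactly $\mathcal N(0,v)$, then $W$ would be a Brownian motion for every choice of $S$. The factor $\psi$ gives each initial weight a mean close to $1/n$. The proof shows that, after averaging over $S$, this produces almost exactly the missing drift $\mu-\bar b$. This remains true although the trajectory keeps returning to the same windows.

## 5. Consequences of the Framework

### 5.1. Results

**A single step.** Take constant fields $b(y)=y\in\mathbb R^d$ and $X_0=0$. Let $P$ have finite support of diameter at most $R$, mean $\mu$, and covariance at most $\sigma^2I$. Theorem A.1 turns $O((R+\sigma^2)\log(R/\delta))$ draws into a sample within $\delta$ of $\mathcal N(\mu,I)$. For $R=\sqrt d$ and $\sigma=1$, this is $O(\sqrt d\log(d/\delta))$ draws.

**Token-level sensitivity.** Let tokens have embeddings $\mathbf e(\cdot)$ of norm at most one, and let the finite vocabulary $V$ contain a padding token with embedding zero. Call a field *additive* if

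$$s_t(x;q)=f_t(x)+\frac1L\sum_{i=1}^L\varphi_t(x;i,q_i),\qquad \varphi(\cdot\,;i,\mathrm{pad})=0.$$

Unnormalized cross-attention has this form. A field has *sensitivity* $K$ if, for all paths $x$ and all $q,q'\in V^L$,

$$\|s(x;q)-s(x;q')\|_H\le K\Big(\frac1L\sum_i|\mathbf e(q_i)-\mathbf e(q_i')|^2\Big)^{1/2}. \tag{6}$$

This is a uniform, whole-trajectory version of the diagnostic $K_3$ of Anonymous (2026), without its normalization of the field to unit length. Theorem A.4 gives the following worst-case costs for a constant $K\ge10$ and constant accuracy.

| Task | Tokens needed |
|---|---|
| Estimate an additive field | $\Theta(L)$ |
| Sample the diffusion of an additive field | $\tilde\Theta(\sqrt L)$ |
| Sample the diffusion of an arbitrary field | $\Theta(L)$ |

**Log-concave sampling.** Suppose a finite-sum potential is $\alpha$-strongly convex, and its component gradients have diameter at most $D$ and covariance at most $\varsigma^2I$. Then $\tilde O(1+D/\sqrt\alpha+\varsigma^2/\alpha)$ data points suffice for high-accuracy sampling (Corollary A.5).

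### 5.2. Limitations and Future Work

**Computation.** Each retained window is evaluated at every step, and a direct implementation solves an $N\times N$ system per step. We do not claim a saving in running time.

**Randomness.** The diffusion noise is essential to our argument, which does not cover deterministic samplers. The guarantee is for one trajectory. Independent retrievals use independent subsets.

**Scope.** Conditions (2) and (3) are uniform over paths, and we have not measured them on trained models. The optimal logarithmic factor remains open.

## 6. Conclusion

Up to one logarithm, sampling a window-averaged diffusion takes $R+\sigma^2$ windows in the worst case. For additive token conditioning with bounded sensitivity, this is quadratically fewer tokens than estimating the score can require. Token subsampling can therefore be made accurate even when the Subset Approximation Property fails.

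## Impact Statement

This work is theoretical. It introduces no datasets or trained systems.

## A. Proofs

Write $S\sim\mathrm{Poi}(\lambda P)$ when the multiplicities of the windows in $S$ are independent Poisson variables with means $\lambda P(y)$. Write $S+y$ for $S$ with one more copy of $y$. Besides basic stochastic calculus and concentration inequalities, we use three facts.

- **Mecke's formula** (Last & Penrose, 2017). For $S\sim\mathrm{Poi}(\lambda P)$ and an independent $y\sim P$, we have $\mathbb E\sum_{i}f(y_i,S)=\lambda\,\mathbb E f(y,S+y)$ whenever the sum is absolutely integrable.
- **Harris's inequality** (ibid.). If $f$ is decreasing and $F$ is increasing in the multiplicities, and both are square integrable, then $\mathbb E[fF]\le\mathbb Ef\,\mathbb EF$.
- **Subadditivity of matrix cumulants** (Tropp, 2012, Lemma 3.4). Independent symmetric random matrices $Y_j$ with finite $\mathbb Ee^{Y_j}$ satisfy $\mathbb E\operatorname{tr}\exp(\sum_jY_j)\le\operatorname{tr}\exp(\sum_j\log\mathbb Ee^{Y_j})$.

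### A.1. Upper Bound on the Number of Windows

**Theorem A.1.** *Assume (2) and (3), with $R\ge1$ and $0\le\sigma\le R$, and let $0<\delta\le1/2$. The sampler of Section 4.1 draws at most*

$$3n=O\big((R+\sigma^2)\log(R/\delta)\big)$$

*windows. The law of its output path is within total variation $\delta$ of $Q_P$. The implied constant is absolute.*

**Interpretation** The sampler's path depends on the retained windows, so ordinary concentration does not apply to them. The proof avoids this by fixing the path first. It then uses the fact that one additional window can at most double the likelihood of any path before the cutoff.

**Proof** Restrict $\mathcal Y$ to the support of $P$. Until Step 6, fix the pilot windows and ignore the cap on $N$.

Let $\mathbb P_0$ be the law under which $W$ is a Brownian motion and $dX=\bar b\,dt+dW$. Let $\mathcal F_t$ be the filtration of $X$. Put $m_t=\mathbb E_yg_t(y)=\mu_t-\bar b_t$. By (2), $\|g(y)\|_H\le R$. Hence Girsanov's theorem gives

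$$\frac{dQ_P}{d\mathbb P_0}=\mathcal E_1,\qquad \mathcal E_t=\exp\Big(\int_0^tm_r\cdot dW_r-\frac12\int_0^t|m_r|^2\,dr\Big).$$

We write $\mathbb E_S$ for the average over $S\sim\mathrm{Poi}(nP)$ with the path held fixed. Matrix norms are operator norms. By (4), $v\ge16R^2\Lambda$.

Steps 1–5 assume that, for every path and every unit $h\in H$,

$$\mathbb E_y\langle g(y),h\rangle_H^2\le\frac{v}{64n}. \tag{7}$$

Step 6 removes this assumption by stopping.

1. **The density of the output.** Fix $S$ and put $C_t=vI-A_t$, so that $C_t\succeq vI/2$ up to time $\tau_S$. For fixed $z$, define

$$D_t(z)=\gamma_{C_t}(z-u_t)/\gamma_{vI}(z),$$

frozen from time $\tau_S$ on.

The derivative of $\gamma_C$ in a symmetric direction $\dot C$ is $\frac12\sum_{ij}\dot C_{ij}\partial_i\partial_j\gamma_C$. The quadratic covariation of $u$ is $A$, and $dC=-dA$. So the finite-variation terms in Itô's formula cancel, leaving

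$$dD_t=\mathbf 1_{\{t<\tau_S\}}\,D_t\,(G_t^\top w_t)\cdot dW_t,\qquad D_0=1.$$

For fixed $z$, this martingale is bounded. By Girsanov's theorem, $X$ solves (5) under $D_1(z)\mathbb P_0$. The coefficients of the system are locally Lipschitz before the cutoff and Lipschitz after it, so its solution is unique in law. Thus $D_1(z)$ is the output density given $S$ and $z$.

Put $\Psi_S(z)=\prod_i\psi(z_i)$ and

$$M_t(S)=\int\Psi_S(z)\,\gamma_{C_t}(z-u_t)\,dz,\qquad Z_t=\mathbb E_SM_t(S),$$

with $M(S)$ frozen from $\tau_S$ on. Both are martingales that start at $1$. We have $0\le M_t(S)\le2^{|S|}$ and $M_t(\emptyset)=1$, so $e^{-n}\le Z_t\le e^n$. Averaging over marks and windows shows that the output law is $\widehat Q=Z_1\mathbb P_0$.

2. **The effect of one more window.** The matrix $A_t(S)$ is the Gram matrix of the vectors $g(y_i)\mathbf 1_{[0,t]}$. Its norm is therefore that of the sum of the corresponding rank-one operators on $H$. It is nondecreasing in both $t$ and $S$, and adding a window increases it by at most $R^2$. In particular, $\tau_{S+y}\le\tau_S$.

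Define $J_t(S,y)$ like $M_t(S+y)$, but with the new factor $\psi(z_y)$ replaced by $\mathbf 1_{\{|z_y|\ge n\}}$. Frozen from $\tau_{S+y}$ on, it is a nonnegative bounded martingale, and

$$J_0(S,y)=\Pr\big(|\mathcal N(0,v)|\ge n\big)\le2e^{-\Lambda}. \tag{8}$$

Let $t<\tau_{S+y}$. The Gaussian defining $M_t(S+y)$ has the Gaussian defining $M_t(S)$ as its marginal on the old coordinates. Also $\psi\le2$ and $n\psi'=\mathbf 1_{(-n,n)}$ almost everywhere. Therefore

$$M_t(S+y)\le2M_t(S), \tag{9}$$

$$n\,\partial_yM_t(S+y)=M_t(S)-J_t(S,y)\ge0, \tag{10}$$

where $\partial_y$ differentiates in the new coordinate of $u_t$.

3. **A spectral bound for a fixed path.** Fix a path and let $S'\sim\mathrm{Poi}(2nP)$. We claim that

$$\Pr\big(\|A_1(S')\|\ge v/8\big)\le8ne^{-\Lambda}. \tag{11}$$

Work in the finite-dimensional span of the $g(y)$. Put $U_y=g(y)\otimes g(y)/R^2$, so that $0\preceq U_y\preceq I$. Put $\Gamma=\sum_yN_yU_y$, where $N_y$ is the multiplicity of $y$ in $S'$. Then $\|\Gamma\|=\|A_1(S')\|/R^2$, and

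$$\log\mathbb Ee^{N_yU_y}=2nP(y)(e^{U_y}-I)\preceq4nP(y)U_y.$$

Let $\Theta=4n\,\mathbb E_yU_y$ and $a=v/(16R^2)\ge\Lambda$. We have $\operatorname{tr}\Theta\le4n$, and (7) gives $\|\Theta\|\le a$. Subadditivity and monotonicity of the trace exponential yield

$$\mathbb E\operatorname{tr}(e^\Gamma-I)\le\operatorname{tr}(e^\Theta-I)\le4ne^a.$$

On the event in (11), $\operatorname{tr}(e^\Gamma-I)\ge e^{2a}-1\ge e^{2a}/2$. Markov's inequality proves (11).

4. **The sampler rarely approaches its cutoff.** We next show that

$$p:=\mathbb E_0\mathbb E_S\big[M_1(S)\mathbf 1_{\{\|A_1(S)\|\ge3v/8\}}\big]\le8n^2e^{-\Lambda}. \tag{12}$$

Define

$$F_t(S)=\mathbf 1_{\{\|A_t(S)\|\ge v/4\}}\sum_i|g_t(y_i)|^2,\qquad \widetilde M_t(S)=M_t(S)\mathbf 1_{\{t<\tau_S\}}.$$

The function $t\mapsto\|A_t\|$ is absolutely continuous, with derivative at most $\sum_i|g_t(y_i)|^2$. On the event in (12), it rises from $v/4$ to $3v/8$ before $\tau_S$. So on that event $\int_0^1\mathbf 1_{\{t<\tau_S\}}F_t\,dt\ge v/8$. Since $M(S)$ is a martingale,

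$$\frac v8\,p\le\mathbb E_0\int_0^1\mathbb E_S[\widetilde M_tF_t]\,dt. \tag{13}$$

Fix $t$ and the path. The density of $\mathrm{Poi}(nP)$ with respect to $\mathrm{Poi}(2nP)$ is $e^n2^{-|S|}$. By (9), the function $2^{-|S|}\widetilde M_t(S)$ is decreasing in $S$, while $F_t$ is increasing. Harris's inequality under $\mathrm{Poi}(2nP)$ gives

$$\mathbb E_S[\widetilde M_tF_t]\le\mathbb E_S[\widetilde M_t]\;\mathbb E_{S'}[F_t]\le Z_t\,\mathbb E_{S'}[F_t].$$

By Mecke's formula, the bound $R^2\le v/8$ and (11),

$$\mathbb E_{S'}[F_t]=2n\,\mathbb E_y\Big[|g_t(y)|^2\Pr\big(\|A_t(S'+y)\|\ge v/4\big)\Big]\le16n^2e^{-\Lambda}\,\mathbb E_y|g_t(y)|^2.$$

Finally,

$$\mathbb E_0\int_0^1Z_t\,\mathbb E_y|g_t(y)|^2\,dt=\mathbb E_0\big[Z_1\,\mathbb E_y\|g(y)\|_H^2\big]\le R^2.$$

Substituting into (13) gives $p\le128n^2R^2e^{-\Lambda}/v$, which implies (12).

5. **The drift of the output.** The martingale $Z$ is an $L^2$-convergent weighted sum of the martingales $M(S)$. By Itô's formula, Mecke's formula and (10),

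$$
\begin{aligned}
dZ_t&=\mathbb E_S\Big[\mathbf 1_{\{t<\tau_S\}}\sum_i\partial_iM_t(S)\,g_t(y_i)\Big]\cdot dW_t\\
&=\mathbb E_y\big[(Z_t-e_t(y))\,g_t(y)\big]\cdot dW_t,
\end{aligned}
$$

where

$$e_t(y)=\mathbb E_S\big[\mathbf 1_{\{\tau_{S+y}\le t\}}M_t(S)+\mathbf 1_{\{t<\tau_{S+y}\}}J_t(S,y)\big]\in[0,Z_t].$$

Under $\widehat Q$, in the filtration of the path alone, $W$ therefore has drift

$$m_t-\mathbb E_y\big[g_t(y)\,e_t(y)/Z_t\big].$$

Under $Q_P$ it has drift $m_t$. Both drifts have $H$-norm at most $R$. Girsanov's entropy formula, Jensen's inequality and $(e_t/Z_t)^2\le e_t/Z_t$ give

$$\mathrm{KL}(Z_1\mathbb P_0\,\|\,\mathcal E_1\mathbb P_0)\le\frac12\,\mathbb E_y\mathbb E_0\int_0^1|g_t(y)|^2e_t(y)\,dt.$$

Put

$$V_y=\mathbb E_S\big[M_1(S)\mathbf 1_{\{\tau_{S+y}\le1\}}+J_1(S,y)\big].$$

The martingale property gives $e_t(y)\le\mathbb E_0[V_y\mid\mathcal F_t]$. Hence the expected integral is at most $R^2\,\mathbb E_0V_y$.

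If $\tau_{S+y}\le1$, then $\|A_1(S)\|\ge v/2-R^2\ge3v/8$. So (8) and (12) give $\mathbb E_0V_y\le10n^2e^{-\Lambda}$. By Pinsker's inequality,

$$\mathbb E_0(\mathcal E_1-Z_1)_+\le2nRe^{-\Lambda/2}. \tag{14}$$

6. **Removing assumption (7).** As an inequality between the two densities, (14) used only that $g$ is progressively measurable, has norm at most $R$, and satisfies (7).

Let $\rho$ be the first time that $\int_0^t|m_r|^2\,dr\ge4R^2\Lambda/n$, or $\infty$ if there is none. By (3), the stopped fields $g_t(y)\mathbf 1_{\{t<\rho\}}$ have second moment at most

$$\sigma^2+\frac{4R^2\Lambda}{n}\le\frac{n}{128\Lambda}=\frac v{64n}$$

in every unit direction. So (14) holds for the densities built from the stopped fields. These agree with the original densities on $\{\rho=\infty\}$. It follows that

$$\mathrm{TV}(\widehat Q,Q_P)\le Q_P(\rho\le1)+2nRe^{-\Lambda/2}.$$

Now average over the pilot. For a fixed path, $\mathbb E\|m\|_H\le R/\sqrt n$, and changing one pilot window changes $\|m\|_H$ by at most $R/n$. McDiarmid's inequality gives

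$$\Pr\big(\|m\|_H\ge2R\sqrt{\Lambda/n}\big)\le e^{-\Lambda}.$$

The law $Q_P$ does not depend on the pilot. By Fubini's theorem, the average of $Q_P(\rho\le1)$ is thus at most $e^{-\Lambda}$.

The cap on $N$ adds $\Pr(N>2n)\le e^{-n/3}\le e^{-\Lambda}$. Since $n\le513R^2\Lambda$ and $\Lambda e^{-\Lambda/4}\le4/e$, the total error is at most

$$4nRe^{-\Lambda/2}\le3100R^3e^{-\Lambda/4}\le\delta.\qquad\blacksquare$$

### A.2. Lower Bounds on the Number of Windows

In this section $X_0=0$, and the fields are constant in time and state.

**Theorem A.2.** *Let $R\ge2\sigma\ge20$. There are a field $b$ and a family of distributions $P$ satisfying (2) and (3) with the following property. Any sampler that uses at most $\ell$ windows, and produces $X_1$ within total variation $1/4$ for every $P$ in the family, has*

$$\ell\ge(R+\sigma^2)/150.$$

**Interpretation** The term $\sigma^2$ is the cost of resolving one noisy direction, and comes from a standard two-point test. The term $R$ is the cost of correlating the output with many distinct tokens. Its proof uses the correlation statistic of tracing attacks (Dwork et al., 2015b).

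**Proof** 1. **One noisy direction.** Let $\mathcal Y=\{\pm1\}$ and $b(y)=\sigma y$. Let $P_\pm$ give $y$ the mean $\pm1/\sigma$. The targets $\mathcal N(\pm1,1)$ are more than $0.68$ apart, so the two output laws are at least $0.18$ apart. On the other hand,

$$\mathrm{KL}(P_+\|P_-)=\frac1\sigma\log\frac{\sigma+1}{\sigma-1}\le\frac3{\sigma^2}.$$

Pinsker's inequality gives $3\ell/(2\sigma^2)\ge0.18^2$, so $\ell\ge\sigma^2/50$. This proves the theorem when $R\le2\sigma^2$.

2. **Many distinct tokens.** Let $10\le K\le\sqrt L$. For $q\in\{\pm1\}^L$, consider the target $\mathcal N(Kq/\sqrt L,I_L)$. We claim that any algorithm reading at most $K\sqrt L/10$ entries of $q$, even adaptively, has error greater than $1/4$ for some $q$.

Put $T=\sum_iq_i\operatorname{sign}(X_{1,i})$. Under the target, $T$ has variance at most $L$. By concavity of the normal distribution function $\Phi$ on $[0,1]$, its mean satisfies

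$$L\big(2\Phi(K/\sqrt L)-1\big)\ge0.68K\sqrt L.$$

By Chebyshev's inequality, $T>0.4K\sqrt L$ with probability at least $0.87$.

Now run the algorithm on a uniformly random $q$. The entries it reads contribute at most $0.1K\sqrt L$ to $T$. Given its reads and its output, the other entries are independent fair signs. So $T>0.4K\sqrt L$ with probability at most $1/(0.09K^2)<0.12$. The average error is at least $0.75$, which proves the claim.

3. **Choice of parameters.** Suppose $R>2\sigma^2$, so that $R>200$. Take $K=10$ and $L=\lfloor R^2/200\rfloor$. Let $P_q$ be uniform on the windows $(i,q_i)$. Give such a window the field $K\sqrt L\,q_ie_i$, where $e_i$ is the $i$th basis vector.

These fields have diameter $\sqrt{200L}\le R$ and directional variance at most $100\le\sigma^2$. Their target is the one in Step 2. Hence $\ell>\sqrt L\ge R/15\ge(R+\sigma^2)/150$. $\blacksquare$

**Theorem A.3.** *Call a sampler* plain *if it uses the noise of (1), and its drift at each time is a convex combination of the fields of its $\ell$ windows, with weights fixed in advance. Let $P$ be uniform on $\{\pm1\}^d$ and $b(y)=\sigma y$, so that $R=2\sigma\sqrt d$.*

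*(a) If $d\ge144$ and $\ell\le R\sigma/24$, every plain sampler has error greater than $1/2$.*

*(b) If $d=\sigma=1$, every plain sampler has error at least $1/(10\ell)$.*

**Interpretation** Plain samplers include both fresh subsampling at each step and reuse of one subset with equal weights. For $\sigma=\sqrt d$, they need $\Omega(d^{3/2})$ windows at constant accuracy, whereas Theorem A.1 uses $O(d\log d)$.

**Proof** The target is $\mathcal N(0,I_d)$. The output is $X_1=B_1+\sigma\sum_jc_jy_j$, with $c_j\ge0$ and $\sum_jc_j=1$. Put $\omega=\sigma^2\sum_jc_j^2\ge\sigma^2/\ell$.

1. **Constant accuracy.** The coordinates of $X_1$ are independent, with variance $1+\omega$ and fourth moment at most $3(1+\omega)^2$. So $|X_1|^2/d$ has mean $1+\omega$ and variance at most $2(1+\omega)^2/d$.

In case (a), $\omega\ge\eta:=12/\sqrt d$, and $\eta\le1$. Consider the event $|X_1|^2/d>1+\eta/2$. By Chebyshev's inequality, it has probability at least $1-32/144$ for the sampler and at most $8/144$ for the target.

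2. **High accuracy.** In case (b), $\cos c\le e^{-c^2/2}$ on $[0,1]$ gives

$$\mathbb E\cos X_1=e^{-1/2}\prod_j\cos c_j\le e^{-1/2}e^{-1/(2\ell)}.$$

The target value is $e^{-1/2}$. The difference exceeds $1/(5\ell)$, and it is at most twice the total variation distance. $\blacksquare$

### A.3. Impact on Context Length

**Theorem A.4** (Square-root law)**.** *Let $L\ge2$ and $1\le K\le\sqrt L$, and consider $dX_t=s_t(X;q)\,dt+dB_t$.*

*(a) If $s$ is additive and satisfies (6), then for $0<\delta\le1/2$ the path can be sampled within total variation $\delta$, for every $q$, by reading*

$$O\big((K\sqrt L+K^2\log L)\log(L/\delta)\big)$$

*uniformly random positions.*

*(b) If $K\ge10$, some additive field satisfying (6) requires more than $K\sqrt L/10$ positions for error $1/4$. For the same field, any estimate of $s$ from $\ell$ positions has worst-case mean-square error at least $K^2(1-\ell/L)$.*

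*(c) For all large $L$, some non-additive field of sensitivity at most $4$ requires more than $L/10$ positions for error $1/4$.*

*The lower bounds allow adaptively chosen positions.*

**Interpretation** Bounded sensitivity allows every token to have a field of norm $K\sqrt L$. It does not allow many tokens to push that hard in the same direction. This is the regime $\sigma\ll R$, where Theorem A.1 gains the most.

**Proof** 1. **Sensitivity controls both parameters.** Fix $q$ and a path, and write $\varphi_i=\varphi(x;i,q_i)$. Let $P$ be uniform on the windows $(i,q_i)$, with fields $f+\varphi_i$. Replacing the tokens in a set $I$ by padding and applying (6) gives

$$\Big\|\sum_{i\in I}\varphi_i\Big\|_H\le K\sqrt{L|I|}.$$

Singletons show that (2) holds with $R=2K\sqrt L$.

Let $h$ be a unit vector, and let $I$ index the $j$ largest positive values of $\langle\varphi_i,h\rangle$. The inequality shows that the $j$th of these is at most $K\sqrt{L/j}$. The same argument applies to the negative values. Therefore

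$$\frac1L\sum_i\langle\varphi_i,h\rangle^2\le2K^2\sum_{j=1}^L\frac1j\le2K^2(1+\log L).$$

Theorem A.1 with $\sigma^2=2K^2(1+\log L)$ proves (a).

2. **An additive hard instance.** Use three tokens with embeddings $+1$, $-1$ and $0$. Set $X_0=0$ and $s(q)=Kq/\sqrt L\in\mathbb R^L$. This field is additive and satisfies (6) with equality. Step 2 of Theorem A.2 gives the sampling bound.

For uniform $q\in\{\pm1\}^L$, every unread coordinate contributes at least $K^2/L$ to the mean-square error of any estimate. This proves (b).

3. **A non-additive hard instance.** For large $L$, there are binary linear codes $\mathcal C_0\subset\mathcal C_1$ of index two such that $\mathcal C_1$ and $\mathcal C_0^\perp$ both have minimum distance greater than $L/10$. Indeed, a random choice with $\dim\mathcal C_0=\lfloor L/2\rfloor$ works by a union bound, since the binary entropy of $1/10$ is less than $1/2$.

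View codewords as strings of signs. Set $X_0=0$, and set $s=1$ on $\mathcal C_0$ and $s=-1$ on $\mathcal C_1\setminus\mathcal C_0$. This scalar function is $\sqrt{10}$-Lipschitz for the distance in (6). Being real-valued, it extends to all queries with the same constant.

Any set of at most $L/10$ entries of a uniform element of either coset is uniformly distributed. An algorithm reading that many entries thus has the same average output law on both cosets. The targets $\mathcal N(\pm1,1)$ are more than $0.68$ apart, so its error exceeds $1/4$ on some query. By (a), this field is not additive once $L$ is large. $\blacksquare$

**Corollary A.5.** *Let $f=\mathbb E_{y\sim P}F(\cdot\,;y)$ be $\alpha$-strongly convex, with $P$ finitely supported and each $\nabla F(\cdot\,;y)$ Lipschitz. Suppose that, for all $x,y,y'$,*

$$|\nabla F(x;y)-\nabla F(x;y')|\le D,\qquad \operatorname{Cov}_P\nabla F(x;\cdot)\preceq\varsigma^2I.$$

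*Let $\pi\propto e^{-f}$, and suppose an initial law $\pi_0$ with $\mathrm{KL}(\pi_0\|\pi)\le\Delta$ is given, where $\Delta\ge1$. For $0<\delta\le1/2$, a sample within total variation $\delta$ of $\pi$ can be generated from*

$$\tilde O\big(1+D/\sqrt\alpha+\varsigma^2/\alpha\big)$$

*draws from $P$. The hidden factors are polylogarithmic in $\Delta$, $1/\delta$ and $D/\sqrt\alpha$.*

**Proof** Along $dX=-\frac12\nabla f(X)\,dt+dB$, relative entropy to $\pi$ decays at least as fast as $e^{-\alpha t}$, by the Bakry–Émery theorem. At time $t_*=\alpha^{-1}\log(2\Delta/\delta^2)$, the total variation distance is therefore at most $\delta/2$.

Rescale $[0,t_*]$ to $[0,1]$ by Brownian scaling. Conditions (2) and (3) then hold with $R=\max\{1,D\sqrt{t_*}\}$ and $\sigma=\min\{R,\varsigma\sqrt{t_*}\}$. Apply Theorem A.1 with accuracy $\delta/2$. $\blacksquare$
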